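# Recursive Gauss–Newton Estimation, Rational Approximation and a Sharp Root-$t$ Threshold for One-Input Logistic Networks with a Common Slope

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a correctly specified regression, the recursive Gauss–Newton estimator (the extended Kalman filter) is as efficient as off-line least squares. We ask whether this property, or even the $\sqrt t$ rate, survives when the model is a neural network wide enough to be almost correct.

We treat logistic networks with one input and a fixed common slope. The regression function is a continuous mixture of hidden units, and the input and mixing densities lie between positive constants on compact intervals. The best network with $q$ units then has error of exact order $R^q$, where $R$ is an explicit conformal invariant. We prove that the $j$th smallest eigenvalue of the Hessian relative to the Gauss–Newton matrix tends to $(1-R^j)^2/(1+R^{2j})$, and not to one.

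Consequently, for bounded i.i.d. data and all large $q$, a run that converges to the best network does so at the $\sqrt t$ rate if $R<2-\sqrt3$, and at a strictly slower polynomial rate if $R>2-\sqrt3$. Even in the first case an efficiency loss persists as $q\to\infty$.

## 1. INTRODUCTION

A nonlinear model $f(x,\delta)$, $\delta\in\mathbb R^k$, can be fitted in one pass through observations $Z_t=(Y_t,X_t)$ by the Robbins–Monro (RM) recursion

$$G_{t+1}=G_t+a_t[\nabla f_t\nabla f_t'-G_t],\qquad \delta_{t+1}=\delta_t+a_tM(G_{t+1})^{-1}\nabla f_t\,[Y_t-f_t],\tag{1.1}$$

where $f_t=f(X_t,\delta_t)$ and $a_t\sim1/t$. Kuan and White (1990) (KW) study three choices of $M$:

- the "simple" algorithm, or back-propagation, with $M(G)=I_k$;
- the "quick" algorithm, with $M(G)=(\operatorname{tr}G)I_k$;
- the "modified" algorithm, with $M(G)=G$.

The last is the recursive Gauss–Newton method. It is also an extended Kalman filter and an on-line natural gradient method (Ollivier, 2018).

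KW obtain asymptotic normality without assuming that the model is correct. They do need an eigenvalue condition, contained in their Assumption D.2. Let $G^*$ be the Gauss–Newton matrix at the limit point and $H^*$ half the Hessian of the mean squared error. For the modified algorithm the condition says that all eigenvalues of $G^{*-1}H^*$ exceed $1/2$. It is automatic in a correct model, where $H^*=G^*$.

A network is rarely a correct model, but its error can be made as small as desired by adding hidden units. Since $H^*-G^*$ is linear in the approximation error, one might expect the eigenvalue condition to hold for wide networks, and the efficiency loss to vanish.

The purpose of this paper is to test that expectation in a class of networks where an exact answer is possible: logistic networks with one input and a common slope, fitted to a positive mixture of such units (Assumptions B.1 and B.2 below). The error decreases like $R^q$, yet the smallest eigenvalue of $G^{*-1}H^*$ tends to

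$$\frac{(1-R)^2}{1+R^2}.$$

The eigenvalue condition therefore holds for wide networks if a hidden unit divides the error, on geometric average, by more than $2+\sqrt3$. It fails if the factor is smaller. We also find the whole limiting spectrum.

Earlier work does not determine these eigenvalues. The theory of stochastic Gauss–Newton methods in Cénac, Godichon-Baggioni and Portier (2020) concerns correct models. General RM limit theorems, such as those of Zhang (2016), take the spectrum as given. The closest results belong to rational approximation. Baratchart, Stahl and Wielonsky (2001b) and Baratchart and Yattselev (2009) study $L^2$ approximation of Cauchy transforms on the circle. They prove uniqueness at large degree by showing that all critical points are nondegenerate minima. That is a statement about the sign of the Hessian. The statistical question requires its size relative to $G^*$, and we have not found this in the literature.

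Section 2 relates the eigenvalues to rates of convergence. Section 3 contains the main result, and Section 4 draws its consequences for learning. Section 5 summarizes and lists open questions. Proofs are collected in a mathematical appendix.

## 2. CONVERGENCE EXPONENTS OF THE RM ALGORITHMS

We take $a_t=(t+t_0)^{-1}$ with $t_0\ge1$, and write $\theta_t=(G_t,\delta_t)$. Let $\delta^*$ be a stationary point of $E[Y_t-f(X_t,\delta)]^2$. With $f$ and its $\delta$-derivatives evaluated at $(X_t,\delta^*)$, put

$$G^*=E[\nabla f\nabla f'],\qquad H^*=G^*-E[(Y_t-f)\nabla^2f],\qquad \Sigma=E[(Y_t-f)^2\nabla f\nabla f'].$$

Let $\theta^*=(G^*,\delta^*)$ and $M^*=M(G^*)$. We allow any non-anticipating safeguard, such as a projection or an eigenvalue floor, that leaves unchanged the updates landing in some neighborhood of $\theta^*$.

**ASSUMPTION A.1:** $\{Z_t\}$ is i.i.d. and bounded, and $f$ is infinitely differentiable.

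**ASSUMPTION A.2:** $G^*$, $H^*$ and $\Sigma$ are positive definite.

We call the eigenvalues $\lambda_1\le\dots\le\lambda_k$ of $M^{*-1}H^*$ the *exponents* of the algorithm. Let $v_1,\dots,v_k$ be corresponding eigenvectors, orthonormal with respect to $M^*$.

Let $\mathcal C$ be the event that $\theta_t\to\theta^*$. Its probability is close to one when $t_0$ is large and $\theta_0$ is near $\theta^*$.

**THEOREM 2.1:** Suppose Assumptions A.1 and A.2 hold, and consider any of the three algorithms.

(a) If $\lambda_1>1/2$ and $P(\mathcal C)>0$, then conditionally on $\mathcal C$ the variables $\sqrt t\,v_j'M^*(\delta_t-\delta^*)$ are jointly asymptotically normal. The limit has mean zero and covariances $v_i'\Sigma v_j/(\lambda_i+\lambda_j-1)$.

(b) If $\lambda_1<1/2$, then almost surely on $\mathcal C$ the sequence $t^{\lambda_1}(\delta_t-\delta^*)$ has a finite nonzero limit.

This dichotomy is classical; see Major and Révész (1973) and Zhang (2016). We include a proof because we need the limit in (b) to be nonzero. That step uses the idea behind the non-convergence theorems of Pemantle (1990) and Brandière and Duflo (1996).

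Off-line least squares has asymptotic covariance $H^{*-1}\Sigma H^{*-1}$ (White, 1981). In case (a), recursion therefore multiplies the variance of the $j$th coordinate by

$$\lambda_j^2/(2\lambda_j-1).\tag{2.1}$$

## 3. THE GAUSS–NEWTON SPECTRUM OF WIDE NETWORKS

Let $F(u)=(1+e^{-u})^{-1}$ and consider

$$f(x,\delta)=\beta_0+\sum_{j=1}^q\beta_jF(x-\gamma_j),\qquad \delta=(\beta,\gamma),\quad k=2q+1.\tag{3.1}$$

This is the network of KW with a scalar input and a known common slope, absorbed into the scale of $x$. The output weights and thresholds are unrestricted.

**ASSUMPTION B.1:** $X_t$ takes values in a compact interval $\mathcal X$, on which it has a density lying between two positive constants.

**ASSUMPTION B.2:** The regression function $g(x)=E(Y_t\mid X_t=x)$ has the form

$$g(x)=g_0+\int_\Gamma F(x-\gamma)\,\beta(\gamma)\,d\gamma,$$

where $\Gamma$ is a nondegenerate compact interval and $\beta(\cdot)$ is measurable and lies between two positive constants.

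Thus $g$ is an infinitely wide network. We call $\delta$ *regular* if the $\gamma_j$ are distinct and $\beta_1,\dots,\beta_q$ are nonzero. This is equivalent to nonsingularity of the Gauss–Newton matrix.

The answer depends on one number. Consider the disjoint intervals

$$I=\{e^{-x}:x\in\mathcal X\},\qquad J=\{-e^{-\gamma}:\gamma\in\Gamma\}.$$

The complement of $I\cup J$ in the Riemann sphere is conformally equivalent to exactly one annulus $\rho<|w|<1$. We define $R=\rho^2$.

**PROPOSITION 3.1:** Given Assumptions B.1 and B.2, for every $q\ge1$ the error $E[g(X_t)-f(X_t,\delta)]^2$ attains its minimum, and every minimizer is regular.

**THEOREM 3.2:** Suppose Assumptions B.1 and B.2 hold. For each $q$ let $\delta_q^*$ be any regular stationary point, for instance a minimizer. Let $\mathcal E_q$ be its root mean square approximation error, and let $\lambda_{q,1}\le\dots\le\lambda_{q,2q+1}$ be the eigenvalues of $G^{*-1}H^*$.

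(a) Exactly $q$ of these eigenvalues are less than one, and the others equal one.

(b) As $q\to\infty$,

$$\sum_{j=1}^{2q+1}|\lambda_{q,j}-\Lambda_j|\to0,\qquad\text{where}\quad\Lambda_j=\frac{(1-R^j)^2}{1+R^{2j}}.$$

(c) $\mathcal E_q/R^q$ is bounded away from zero and infinity.

(d) The smallest eigenvalue of $H^*$ is positive for large $q$, and is $O(qR^{2q})$.

Part (b) is the main result. Neither density appears in the limit, so the rate of approximation alone determines the limiting spectrum. Part (c) is an analogue for our norm of results of Gonchar (1978) and Baratchart, Stahl and Wielonsky (2001a).

Geometrically, $1-\lambda_{q,j}$ is the length of the residual times a principal curvature of the model in the direction of the residual (see Ramsin and Wedin, 1977). The theorem shows that the largest curvatures grow exactly as fast as the residual shrinks. It also shows that the deterministic Gauss–Newton iteration for the population criterion has local convergence factor tending to $2R/(1+R^2)$.

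## 4. CONSEQUENCES FOR NETWORK LEARNING

With logistic units, only the modified algorithm can satisfy the eigenvalue condition. To see this, vary $(\beta_0,\beta_1)$ in the direction $(-1/2,1)$. The model is linear in these weights and $|F-1/2|<1/2$, so the smallest eigenvalue of $H^*$ is below $1/5$. The quick algorithm divides this eigenvalue by $\operatorname{tr}G^*$, which exceeds one because of the intercept. This observation also holds with free slopes and several inputs.

**COROLLARY 4.1:** Suppose the data are bounded and i.i.d. and satisfy Assumptions B.1 and B.2. Let $\delta_q^*$ be as in Theorem 3.2. For all sufficiently large $q$ the following statements hold on $\mathcal C$, in the sense of Theorem 2.1.

(a) If $R>2-\sqrt3$, the error of the modified algorithm has exact order $t^{-\lambda_{q,1}}$, where $\lambda_{q,1}\to\Lambda_1<1/2$. In particular $\sqrt t\,|\delta_t-\delta^*_q|\to\infty$.

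(b) If $R<2-\sqrt3$, the modified algorithm is asymptotically normal at the $\sqrt t$ rate. As $q\to\infty$, the variance ratio (2.1) of its first coordinate tends to

$$\frac{(1-R)^4}{(1+R^2)(1-4R+R^2)}>1.$$

(c) For every $R$, the errors of the simple and quick algorithms have exact orders $t^{-\lambda_q^{S}}$ and $t^{-\lambda_q^{Q}}$, where $0<\lambda_q^{Q}<\lambda_q^{S}=O(qR^{2q})$.

Gauss–Newton scaling thus replaces an exponentially small exponent by one that is bounded below uniformly in large $q$, although the bound may be less than $1/2$. The quick algorithm is asymptotically the slowest of the three, rather than the intermediate one anticipated by KW.

For an example, let $\mathcal X=\Gamma$ be an interval of length $L$. The conformal map in the appendix gives

$$R=\exp\left[-4\pi K(e^{-L})\big/K\big(\sqrt{1-e^{-2L}}\big)\right],$$

where $K$ is the complete elliptic integral of the first kind with the indicated modulus. For large $L$ this is close to $\exp[-2\pi^2/(L+\log4)]$.

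| $L$ | 5 | 10 | 13.6 | 20 | 50 |
|---|---|---|---|---|---|
| $R$ | 0.045 | 0.177 | 0.268 | 0.397 | 0.681 |
| $\Lambda_1$ | 0.91 | 0.66 | 0.50 | 0.31 | 0.07 |

At $L=20$ each hidden unit removes about sixty percent of the approximation error. The Kalman filter for a wide network nevertheless converges only about as fast as $t^{-0.31}$.

The theorem also suggests a repair. Multiplying $a_t$ by $c\ge1$ multiplies the exponents by $c$. For the modified algorithm, any single such $c>1/(2\Lambda_1)$ restores the eigenvalue condition at all large widths. The other two algorithms would need $c$ of order at least $R^{-2q}/q$.

Finally, the exponents depend only on the marginal distribution of $Z_t$. When $R\ne2-\sqrt3$ and $q$ is large, Theorem 3.2 therefore decides the eigenvalue condition of KW for every stationary process satisfying B.1 and B.2, whatever its serial dependence.

## 5. SUMMARY AND OPEN QUESTIONS

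For the networks (3.1) under Assumptions B.1 and B.2, we have found the limiting spectrum of the Hessian relative to the Gauss–Newton matrix. An exponentially small specification error does not make the Kalman filter behave as in a correct model. For wide networks and bounded i.i.d. data, its rate is decided by whether $R$ lies below or above $2-\sqrt3$.

Several questions remain. The boundary case $R=2-\sqrt3$ requires the next term in the expansion of $\lambda_{q,1}$. We have proved the exact slow rate only for i.i.d. data, and it would be useful to extend it to near epoch dependent data. Networks with free slopes or several inputs do not reduce to rational functions of one variable, so our method does not cover them. It would be interesting to know whether the rate of approximation still controls their smallest exponent.

## MATHEMATICAL APPENDIX

We write $x\asymp y$ when $x/y$ is bounded away from zero and infinity.

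**PROOF OF THEOREM 2.1:** Let

$$\psi(Z,\theta)=\big(\nabla f\nabla f'-G,\ M(G)^{-1}\nabla f\,[Y-f]\big),\qquad\Psi(\theta)=E\psi(Z_t,\theta).$$

The Jacobian $\mathcal A$ of $\Psi$ at $\theta^*$ is block upper triangular. Its diagonal blocks are minus the identity and $-M^{*-1}H^*$. The vector $\ell_j=(0,M^*v_j)$ is a left eigenvector for $-\lambda_j$, and $\ell_j'\psi(Z,\theta^*)=v_j'\nabla f\,[Y-f]$.

Fix a small neighborhood $\mathcal U$ of $\theta^*$. Put $\lambda=\lambda_1$, $\xi_t=\theta_t-\theta^*$, and

$$\varepsilon_t=[\psi(Z_t,\theta_t)-\Psi(\theta_t)]\,1\{\theta_t\in\mathcal U\}.$$

The $\varepsilon_t$ are bounded martingale differences. When $\theta_t\in\mathcal U$ and $a_t$ is small,

$$\xi_{t+1}=\xi_t+a_t[\Psi(\theta_t)+\varepsilon_t]+O(a_t^2).\tag{a.1}$$

For each $\eta<1/2$ the series $\sum t^\eta a_t\varepsilon_t$ converges a.s. Hence $T_t=\sum_{s\ge t}a_s\varepsilon_s=O(t^{-\eta})$. With $y_t=\xi_t+T_t$, (a.1) becomes

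$$y_{t+1}=(1+a_t\mathcal A)y_t+a_tO(|y_t|^2+|T_t|+a_t).\tag{a.2}$$

For any $\eta'<\min(\lambda,1)$ there is a norm in which $|1+a\mathcal A|\le1-\eta'a$ for small $a>0$. Iterating (a.2) gives, a.s. on $\mathcal C$,

$$|\xi_t|+|y_t|=O(t^{-\eta})\quad\text{for every }\eta<\min(\lambda,1/2).\tag{a.3}$$

If $t_0$ is large, Doob's inequality makes $\sup_t|T_t|$ small with high probability. If also $\xi_0$ is small, (a.2) keeps $y_t$ small and drives it to zero. This justifies the remark about $P(\mathcal C)$ in Section 2.

(a) Take $\eta\in(1/4,1/2)$. By (a.1) and (a.3),

$$\ell_j'\xi_{t+1}=(1-\lambda_ja_t)\ell_j'\xi_t+a_t\ell_j'\varepsilon_t+O(t^{-1-2\eta}).$$

Solving this recursion gives, on $\mathcal C$,

$$\sqrt t\,\ell_j'\xi_t=t^{1/2-\lambda_j}\sum_{1\le s<t}s^{\lambda_j-1}\ell_j'\varepsilon_s+o_P(1).$$

Replacing $\varepsilon_s$ by $\psi(Z_s,\theta^*)$ changes the right side by a martingale sum whose total conditional variance tends to zero on $\mathcal C$. The change is therefore $o_P(1)$ on $\mathcal C$.

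Lindeberg's theorem applies to the resulting independent sums and gives the stated covariances. Any fixed number of initial terms is negligible, so the convergence is mixing in Rényi's sense. It therefore persists after conditioning on $\mathcal C$.

(b) By (a.3) and the bound on $T_t$, the remainder in (a.2) is $O(t^{-1-\lambda-\epsilon})$ for some $\epsilon>0$. The eigenvalue $-\lambda$ of $\mathcal A$ is semisimple, and all others are smaller. Projecting (a.2) on the spectral subspaces shows that $t^\lambda\xi_t$ converges a.s. on $\mathcal C$. Let $\mathcal C_0\subset\mathcal C$ be the event that $t^\lambda\ell_1'\xi_t\to0$. It suffices to prove $P(\mathcal C_0)=0$.

Let $\Phi_s$ be the flow of $\Psi$, and let $N(\theta)=\Psi(\theta)-\mathcal A(\theta-\theta^*)$. Near $\theta^*$ define

$$\phi(\theta)=\lim_{s\to\infty}e^{\lambda s}\ell_1'(\Phi_s\theta-\theta^*)=\ell_1'(\theta-\theta^*)+\int_0^\infty e^{\lambda s}\ell_1'N(\Phi_s\theta)\,ds.$$

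Fix $\eta\in(\lambda/2,\lambda)$. By the variational equations, $\Phi_s\theta-\theta^*$ and its first two $\theta$-derivatives are $O(e^{-\eta s})$ near $\theta^*$. Since $N$ vanishes to second order, the integrand and its first two derivatives are $O(e^{(\lambda-2\eta)s})$. Thus $\phi$ is $C^2$, $\nabla\phi(\theta^*)=\ell_1$ and $\nabla\phi'\Psi=-\lambda\phi$. Extend $\phi$ by zero away from $\theta^*$.

Let $d_t=\nabla\phi(\theta_t)'\varepsilon_t$ if $\theta_t\in\mathcal U$, and let $d_t$ be an independent random sign otherwise. For small $\mathcal U$ these are bounded martingale differences. Their conditional variances are bounded below, because $v_1'\Sigma v_1>0$. On $\mathcal C$, eventually

$$\phi(\theta_{t+1})=(1-\lambda a_t)\phi(\theta_t)+a_td_t+O(a_t^2).$$

Put $\pi_t=\prod_{s<t}(1-\lambda a_s)\asymp t^{-\lambda}$ and $V_n=\sum_{t\ge n}a_td_t/\pi_{t+1}$. On $\mathcal C_0$ we have $\phi(\theta_t)/\pi_t\to0$, so

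$$\phi(\theta_n)/\pi_n+V_n=O(n^{\lambda-1}).\tag{a.4}$$

Let $\mathcal F_n$ be generated by the data and signs before time $n$. Given $\mathcal F_n$, the variable $n^{1/2-\lambda}V_n$ has mean zero and variance bounded below. Its fourth moment is bounded, by Burkholder's inequality. Applying the Paley–Zygmund inequality to its positive and negative parts, we find $c>0$ such that each part exceeds $c$ with conditional probability at least $c$. Hence the event

$$\mathcal B_n=\{|\phi(\theta_n)/\pi_n+V_n|\le cn^{\lambda-1/2}\}$$

satisfies $P(\mathcal B_n\mid\mathcal F_n)\le1-c$.

By (a.4), $P(\mathcal C_0\setminus\mathcal B_n)\to0$. Approximating $\mathcal C_0$ by events in $\mathcal F_n$ gives $P(\mathcal C_0)\le(1-c)P(\mathcal C_0)$. □

For the remaining proofs we put $z=e^{-x}$ and $s=-e^{-\gamma}$, so that $F(x-\gamma)=-s/(z-s)$. Then

$$g(z)=g_0+\int_J\frac{d\mu(s)}{z-s},\qquad f(z)=b_0+\sum_{j=1}^q\frac{b_j}{z-s_j}.$$

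The measure $\mu$ on $J$ and the law $\alpha$ of $e^{-X_t}$ on $I$ have densities between positive constants. In particular $g$ is not rational. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\alpha)$, and $e=g-f$.

At a stationary point, the change of parameters from $(\beta,\gamma)$ to $(b,s)$ transforms $G^*$ and $H^*$ by the same congruence. It therefore preserves the $\lambda_{q,j}$.

At a regular point let $Q$ be the denominator of $f$. The directional derivatives of $f$ are

$$\dot b_0+\sum_j\left[\frac{\dot b_j}{z-s_j}+\frac{b_j\dot s_j}{(z-s_j)^2}\right]=\frac{A(z)}{Q(z)^2},\tag{a.5}$$

where $A$ ranges over all real polynomials of degree less than $k=2q+1$. Stationarity means that

$$\langle e,A/Q^2\rangle=0\quad\text{whenever }\deg A<k.\tag{a.6}$$

The first lemma is the multipoint Padé argument of Gonchar and López (1978).

**LEMMA A.1:** Let $f=U/Q$, where $U$ and $Q$ are real polynomials of degree at most $q$ and $Q$ has no zero on $I$. Suppose (a.6) holds. Then there is a polynomial $\omega$ of degree $k$, positive on $J$ and with all its zeros in $I$, such that the following hold.

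(i) $Q$ is a multiple of the $q$th orthonormal polynomial $Q_q$ of $d\nu=d\mu/\omega$. It therefore has $q$ simple zeros $s_j$ inside $J$. We normalize so that $Q=Q_q$.

(ii) $e=\omega m/Q^2$, where $m(z)=\int Q(s)^2(z-s)^{-1}d\nu(s)$. Moreover, $\omega$ is a multiple of the $k$th orthonormal polynomial $p_k$ of $d\tau=mQ^{-4}d\alpha$.

(iii) The residue of $f$ at $s_j$ is $b_j=\omega(s_j)\varpi_j>0$, where the $\varpi_j$ are the Gauss quadrature weights of $\nu$.

**PROOF:** By (a.6), $e$ changes sign at no fewer than $k$ points of $I$. Choose $k$ of them, $z_1,\dots,z_k$, and put $\omega(z)=\prod(z_i-z)$.

The function $Qe/\omega=(Qg-U)/\omega$ is analytic off $J$ and is $O(z^{-q-1})$ at infinity. For any polynomial $W$ of degree at most $q$, Cauchy's formula on a contour close to $J$ gives

$$\frac{WQe}{\omega}(z)=\int\frac{W(s)Q(s)}{z-s}\,d\nu(s).$$

If $\deg W<q$, the left side is $O(z^{-2})$, so $\int WQ\,d\nu=0$. This proves (i). The choice $W=Q$ gives the formula for $e$. Then (a.6) reads $\int\omega A\,d\tau=0$, which proves (ii).

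Finally, $Qe/[(z-s_j)\omega]$ is analytic off $J$ and is $O(z^{-2})$. Its integral around $J$ vanishes, so

$$\int\frac{Q(s)}{s-s_j}\,d\nu(s)=\frac{U(s_j)}{\omega(s_j)}.$$

The left side equals $\varpi_jQ'(s_j)$, and $U(s_j)=b_jQ'(s_j)$. □

Because $Q^2d\nu$ is a probability measure on $J$, we have $m\asymp1$ on $I$, uniformly in $q$. Hence

$$\|\omega\|_\tau^2=\int e^2m^{-1}d\alpha\asymp\mathcal E_q^2.\tag{a.7}$$

**PROOF OF PROPOSITION 3.1:** We first minimize over all real $U/Q$ with both degrees at most $q$. Along a minimizing sequence, normalize the coefficients of $Q$ to have unit norm. The numerators are then bounded. A convergent subsequence and Fatou's lemma give a minimizer. It belongs to $L^2(\alpha)$, so it has no pole on $I$.

Suppose a minimizer has degree less than $q$. We may then add any multiple of $(z-s)^{-1}$, so $\langle e,(z-s)^{-1}\rangle=0$ for all $s\in J$. The Cauchy transform of $e\,d\alpha$ vanishes identically and $e=0$. This is impossible because $g$ is not rational.

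Every minimizer therefore has degree exactly $q$. The map $(\dot U,\dot Q)\mapsto\dot UQ-U\dot Q$ then has a one-dimensional kernel, so it is onto the polynomials of degree less than $k$. Thus (a.6) holds. By Lemma A.1 every rational minimizer is a regular network. Every network belongs to the rational class, so the result follows. □

The next lemma expresses the curvature term exactly. Its usefulness comes from the fact that the size of the residual cancels.

**LEMMA A.2:** At a regular stationary point, let $v$ be the direction (a.5). Then

$$v'G^*v=\int_IA^2m^{-1}d\tau,\qquad v'(G^*-H^*)v=2\int_J(A/p_k)^2\,\tilde m\,d\sigma,\tag{a.8}$$

where $\tilde m(s)=\int p_k(z)^2(z-s)^{-1}d\tau(z)>0$, and $\sigma$ puts mass $\sigma_j=[\varpi_jQ'(s_j)^2]^{-1}$ at $s_j$. Also,

$$\dot s_j=\sigma_jA(s_j)/\omega(s_j).\tag{a.9}$$

**PROOF:** The first formula follows from the definition of $\tau$. Comparing double poles in (a.5) gives $b_j\dot s_j=A(s_j)/Q'(s_j)^2$. With Lemma A.1(iii), this is (a.9).

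The second derivative of $f$ in direction $v$ is

$$\sum_j\left[\frac{2\dot b_j\dot s_j}{(z-s_j)^2}+\frac{2b_j\dot s_j^2}{(z-s_j)^3}\right].$$

By (a.6), it follows that

$$v'(G^*-H^*)v=2\sum_jb_j\dot s_j^2\,\langle e,(z-s_j)^{-3}\rangle.$$

The functions $(z-s_j)^{-3}$ and $Q'(s_j)^2/[Q(z)^2(z-s_j)]$ differ by a function of the form (a.5). Therefore

$$\langle e,(z-s_j)^{-3}\rangle=Q'(s_j)^2\int\frac{\omega\,d\tau}{z-s_j}=\frac{Q'(s_j)^2}{\omega(s_j)}\int\frac{\omega^2d\tau}{z-s_j}.$$

The last step uses the orthogonality of $\omega$ to $[\omega(z)-\omega(s_j)]/(z-s_j)$.

Multiplying by $b_j=\omega(s_j)\varpi_j$ gives $\|\omega\|_\tau^2\,\tilde m(s_j)/\sigma_j$. Now substitute (a.9) and use $\omega^2=\|\omega\|_\tau^2p_k^2$. □

We next need the asymptotics of orthogonal polynomials with varying weights. The following lemma is of a known type (de la Calle Ysern and López Lagomasino, 1998; Stahl, 2000), and we prove the version we use.

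For a compact interval $\Delta$ with midpoint $x_\Delta$, let $\zeta_\Delta$ be the map of its complement onto the unit disc that inverts $z=x_\Delta+\frac{|\Delta|}4(\zeta+\zeta^{-1})$.

**LEMMA A.3:** Let $u_q\to u$ uniformly on $\Delta$, all these weights lying between two positive constants. Let $\Omega_q$ be polynomials of degree $d_q\to\infty$, positive on $\Delta$, with zeros in a fixed compact subset of $\mathbb R\setminus\Delta$. Write $\Omega_q=|h_q(\zeta_\Delta)|^2$ on $\Delta$, where $h_q$ is a real polynomial without zeros in the closed disc and $h_q(0)>0$.

Let $P_n$ be the orthonormal polynomials of $u_q\,dx/\Omega_q$, and let $n=n_q$ with $2n-d_q$ bounded. Then:

(i) $\int xP_n^2\,u_q\,dx/\Omega_q\to x_\Delta$ and $\int xP_nP_{n+1}\,u_q\,dx/\Omega_q\to|\Delta|/4$;

(ii) $|P_n|\asymp|\zeta_\Delta^{-n}h_q(\zeta_\Delta)|$ for large $q$, uniformly on compact sets disjoint from $\Delta$.

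**PROOF:** Take $\Delta=[-1,1]$ and $x=(\zeta+\zeta^{-1})/2$. We drop the index $q$ from $h$ and $d$. Norms refer to normalized arc length on the circle $\zeta=e^{i\vartheta}$, and all functions have real Fourier coefficients.

Let $D_q$ be the outer function with $|D_q|^2=\pi u_q(\cos\vartheta)|\sin\vartheta|$ and $D_q(0)>0$. Define $D$ likewise from $u$. Since $|D_q/D|\to1$ uniformly and $(D_q/D)(0)\to1$, we have $D_q/D\to1$ in $H^2$.

We can write $h(\zeta)=h(0)\prod(1-\zeta_i\zeta)$, with the $\zeta_i$ real and uniformly inside the disc. The Blaschke products $B(\zeta)=\zeta^dh(1/\zeta)/h(\zeta)$ therefore tend to zero locally uniformly. Hence the unimodular functions

$$S=\zeta^{2n-d}B\,D_q/\overline{D_q}$$

tend weakly to zero in $L^2$.

The map $\mathcal T_nW=\zeta^nW(x)D_q/h$ sends real polynomials of degree at most $n$, with the weighted norm, isometrically into $H^2$. It satisfies $\mathcal T_nW=S\,\overline{\mathcal T_nW}$. So the inner product of $\mathcal T_nW$ with $1+S$ is $2(\mathcal T_nW)(0)$, a positive multiple of the coefficient of $x^n$ in $W$. Since $P_n$ maximizes this coefficient on the unit sphere, $\mathcal T_nP_n$ is the normalized projection of $1+S$ on the range of $\mathcal T_n$.

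We claim that the distance from $1+S$ to this range tends to zero. For a real Laurent polynomial $y$, let

$$W_y=\zeta^{-n}h(\zeta)y(\zeta)+\zeta^nh(1/\zeta)y(1/\zeta).$$

This is a polynomial in $x$. Its degree is at most $n$ exactly when

$$y(\zeta)+\zeta^{2n-d}B(\zeta)y(1/\zeta)\tag{a.10}$$

has no pole at zero. In that case $\mathcal T_nW_y=D_qy+S\,\overline{D_qy}$.

Because $D$ is outer, there is a real polynomial $y_0$ with $\|Dy_0-1\|<\epsilon$. Fix an integer $l\ge\deg y_0+\sup|2n-d|$, and take $y=y_0+y_1$ with $y_1$ in the span of $\zeta^{-1},\dots,\zeta^{-l}$. The Taylor coefficients of $B$ tend to zero. The principal part of (a.10) is therefore $(1+o(1))y_1+o(1)$, as an affine map of this fixed finite-dimensional space. It vanishes for some $y_1=o(1)$. The distance in question is then at most $2\epsilon+o(1)$, which proves the claim.

Since $\|1+S\|^2\to2$, we conclude that

$$\|\mathcal T_nP_n-(1+S)/\sqrt2\|\to0.$$

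Thus $\mathcal T_nP_n\to1/\sqrt2$ weakly in $H^2$, and hence locally uniformly. This gives (ii). Applying the last display also to $n+1$, we obtain for $j=0,1$

$$\int xP_nP_{n+j}\frac{u_q\,dx}{\Omega_q}=\frac1{4\pi}\int_{-\pi}^{\pi}\cos\vartheta\,(1+S)\,\overline{(\zeta^{-j}+\zeta^jS)}\,d\vartheta+o(1).$$

The right side tends to $\frac1{2\pi}\int_{-\pi}^\pi\cos\vartheta\cos j\vartheta\,d\vartheta$, which gives (i). □

**PROOF OF THEOREM 3.2:** (a) The second form in (a.8) is nonnegative. It has rank $q$, because the values $A(s_1),\dots,A(s_q)$ can be prescribed freely.

(b) For an interval $\Delta=[x_1,x_2]$, let $r_\Delta(z)=\sqrt{(z-x_1)(z-x_2)}$, analytic off $\Delta$ and asymptotic to $z$ at infinity.

*Step 1: limits of the ingredients.* Apply Lemma A.3 on $J$ with $\Omega_q=\omega$. The entries of the Jacobi matrix of $\nu$ at bounded distance from index $q$ converge to $x_J$ on the diagonal and to $|J|/4$ beside it. By the method of moments, $Q^2d\nu$ converges to the arcsine law on $J$. Hence

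$$m\to1/r_J\quad\text{uniformly on }I.$$

Let $c_q$ be the Jacobi entry linking $Q_{q-1}$ and $Q_q$. The Christoffel–Darboux formula gives $1/\varpi_j=c_qQ_{q-1}(s_j)Q'(s_j)$, so $\sigma_j=c_q^2\varpi_jQ_{q-1}(s_j)^2$. Thus $\sigma/c_q^2$ is the spectral measure of the leading $q\times q$ section of the Jacobi matrix at its last basis vector. Its moments converge to those of the semicircle law on $J$. Hence

$$d\sigma\to|r_J(s)|\,ds/2\pi\quad\text{weakly}.$$

Since $m$ converges uniformly, Lemma A.3 now applies to $\tau$ on $I$, with $\Omega_q=Q^4$ and indices at bounded distance from $k$. As above,

$$\tilde m\to1/|r_I|\quad\text{uniformly on }J.$$

*Step 2: convergence of the two forms.* Let $p_n$ be the orthonormal polynomials of $\tau$, and write $A=\sum_{i=1}^ky_ip_{k-i}$. The forms (a.8) define operators $\mathbf G_q$ and $\mathbf K_q$ on real $\ell^2$. On coordinates $i>k$ we extend them by the identity and by zero respectively. The $\mathbf G_q$ are uniformly bounded above and below. The numbers $1-\lambda_{q,j}$, padded with zeros, are the eigenvalues of $\mathbf G_q^{-1/2}\mathbf K_q\mathbf G_q^{-1/2}$.

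Replace $1/m$ by a fixed polynomial within $\epsilon$ of $r_J$ on $I$. This changes $\mathbf G_q$ by at most $\epsilon+o(1)$ in norm. The resulting matrices are banded, and by Step 1 their entries converge to those of the Toeplitz matrix whose symbol is that polynomial. Hence $\mathbf G_q$ converges strongly to the Toeplitz operator $\mathbf G$ with symbol $r_J(x_I+\frac{|I|}2\cos\vartheta)$.

For $s\in J$ let $\mathbf p_q(s)=(p_{k-i}(s)/p_k(s))_{1\le i\le k}\in\ell^2$, so that

$$\mathbf K_q=2\int\mathbf p_q(s)\otimes\mathbf p_q(s)\,\tilde m(s)\,d\sigma(s).$$

Let $\mathbf J_q$ be the leading $k\times k$ section of the Jacobi matrix of $\tau$, with its indices reversed, extended by $x_I$ times the identity. The three-term recurrence says that $\mathbf p_q(s)$ is the first column of $(s-\mathbf J_q)^{-1}$, multiplied by the Jacobi entry linking $p_{k-1}$ and $p_k$.

The operators $\mathbf J_q$ have spectrum in $I$ and converge strongly to the Jacobi matrix with constant entries. Their resolvents converge strongly and are equicontinuous on $J$. Solving the limiting recurrence gives

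$$\mathbf p_q(s)\to(\zeta_I(s)^i)_{i\ge1}\quad\text{in }\ell^2,\text{ uniformly on }J.\tag{a.11}$$

Together with Step 1, this shows that $\mathbf K_q$ converges in trace norm to an operator $\mathbf K$. With $\varphi=\sum_iy_i\zeta_I^i$, the limiting forms are

$$y'\mathbf Gy=\frac1\pi\int_I|\varphi r_J|^2\frac{dz}{|r_Ir_J|},\qquad y'\mathbf Ky=\frac1\pi\int_J|\varphi r_J|^2\frac{dz}{|r_Ir_J|}.\tag{a.12}$$

Since $\mathbf G_q^{-1/2}\to\mathbf G^{-1/2}$ strongly, $\mathbf G_q^{-1/2}\mathbf K_q\mathbf G_q^{-1/2}$ converges in trace norm. By the Lidskii inequality, its ordered eigenvalues converge in $\ell^1$ to those of $\mathbf G^{-1/2}\mathbf K\mathbf G^{-1/2}$.

*Step 3: diagonalization.* The Schwarz–Christoffel integral $\int dz/(r_Ir_J)$ maps the upper half-plane onto a rectangle, with $I$ and $J$ as opposite sides. Scaling, exponentiating and reflecting give a conformal map $w$ of the complement of $I\cup J$ onto $\rho<|w|<1$. It has three properties:

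- $I$ corresponds to $|w|=1$, and $J$ to $|w|=\rho$;
- the two sides of a point of either slit correspond to conjugate values of $w$;
- $dz/|r_Ir_J|$ is the same constant multiple of $|d\arg w|$ on both slits.

Put $\chi=\varphi r_J$. Up to a common factor, the forms (a.12) are the mean squares of $\chi$ over the outer and inner circles.

For $j\ge1$ let $\chi_j=w^j-R^jw^{-j}$. On the inner circle $\chi_j=w^j-\bar w^j$. Like $r_J$, it takes opposite values on the two sides of $J$. So $\chi_j/r_J$ continues analytically across $J$, its singularities at the endpoints being removable. It is bounded off $I$, real on the rest of the real axis, and zero at infinity. It therefore equals $\sum_iy_i\zeta_I^i$ for some real $y\in\ell^2$.

These vectors span a dense subspace. To see this, let $y$ have finite support. Then $\chi$ is analytic in the annulus and continuous on its closure, and $\chi(\bar w)=-\chi(w)$ on the inner circle. Its Laurent coefficients therefore satisfy $\hat\chi_0=0$ and $\hat\chi_{-j}=-R^j\hat\chi_j$. Hence $\chi=\sum_{j\ge1}\hat\chi_j\chi_j$ in $L^2$ of the outer circle, that is, in the norm defined by $\mathbf G$.

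The $\chi_j$ are orthogonal on both circles. Their mean squares are $1+R^{2j}$ on the outer circle and $2R^j$ on the inner one. The limiting eigenvalues are thus

$$\frac{2R^j}{1+R^{2j}}=1-\Lambda_j.$$

They decrease in $j$, and (b) follows.

(c) Let $h_I$ and $h_J$ be the functions $h_q(\zeta_\Delta)$ of Lemma A.3 for $\tau$ and $\nu$. Thus $|h_I|=Q^2$ on $I$ and $|h_J|^2=\omega$ on $J$. The function

$$\Xi=(w\,\zeta_J/\zeta_I)^{2q}\,h_I/h_J^2$$

is analytic and zero-free off $I\cup J$, including at infinity.

By Lemma A.3(ii), $|\Xi|\asymp1$ on $I$. On $J$, the same lemma and (a.7) give

$$|\Xi|\asymp\rho^{2q}|p_k|/\omega\asymp R^q/\mathcal E_q.$$

Along a small loop around $J$, $w$ has winding number $1$ and $\zeta_J$ has winding number $-1$. The other factors have winding number zero. Hence $\log\Xi$ is single valued, and $\log|\Xi|$ has equal means over the two boundary circles. This gives $\mathcal E_q\asymp R^q$.

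(d) Positivity follows from (b), since $\Lambda_1>0$. For the upper bound take $A=p_{k-1}$, so that $v'H^*v\le v'G^*v=O(1)$. By (a.7), (a.9) and (a.11),

$$\sum_j|\dot s_j|\asymp\mathcal E_q^{-1}\sum_j\sigma_j\asymp R^{-q}.$$

Since $s_j\in J$, we have $|\dot\gamma_j|\asymp|\dot s_j|$. The squared length of $v$ in the original parameters is therefore at least a constant times $R^{-2q}/q$. □

**PROOF OF COROLLARY 4.1:** The residual $e$ is analytic and not identically zero. Hence $E([Y_t-f]^2\mid X_t)\ge e^2>0$ a.s., and $\Sigma$ is positive definite along with $G^*$. By Theorem 3.2(d), Assumption A.2 holds for large $q$.

The number $2\Lambda_1-1=(1-4R+R^2)/(1+R^2)$ has the sign of $2-\sqrt3-R$. Parts (a) and (b) now follow from Theorems 2.1 and 3.2(b) and from (2.1). Part (c) follows from Theorems 2.1(b) and 3.2(d), because $\operatorname{tr}G^*>1$. □
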